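\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{known}{Theorem A}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\br}{\mathbf r}
\newcommand{\bt}{\mathbf t}
\newcommand{\be}{\mathbf e}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{Sub-Optimal Local Minima of Smooth Neural Networks Survive Label Noise and High Input Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Are the sub-optimal local minima of wide smooth networks an artifact of specially chosen data? Ding, Li and Sun constructed such minima at any depth and width, but for a zero-measure set of labels and for $N>d(d+3)/2$ samples in dimension $d$. They asked whether these two restrictions can be removed.

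For sigmoid, tanh, SoftPlus, Swish, GELU and a dense class of other activations, we construct sub-optimal local minima of scalar-output networks of any depth and width for an open set of labels. At fixed depth, $d+O(1)$ samples suffice for an open set of inputs, $O(d)$ samples for Gaussian inputs, and $d^2/2+O(d)$ samples for generic inputs. For tanh and sigmoid regression with Gaussian label noise, such minima exist with probability tending to one. In contrast, every local minimum of a wide erf or arctan network is global when the inputs are distinct and lie on an ellipsoid. Hence the bound $d(d+3)/2$ is exactly optimal for the activation class of Ding, Li and Sun. For one hidden layer, we determine all analytic non-polynomial activations with this property.
\end{abstract}

\section{Introduction}

It is tempting to explain the ease of training wide networks by an absence of sub-optimal local minima. Yu and Chen \cite{yu} claimed such a result for sigmoid networks with one hidden layer and at least as many neurons as samples. Ding, Li and Sun refuted the claim with the following theorem, in which $d$ is the input dimension and $N$ is the number of samples.

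\begin{known}[\cite{dls}, Theorem 1]
Let the activation $\sigma$ be twice continuously differentiable near a point where $\sigma,\sigma',\sigma''$ are non-zero, and let the last hidden layer have at least two neurons. If $N>d(d+3)/2$, then for generic inputs there are labels for which the quadratic loss has a sub-optimal local minimum.
\end{known}

At these minima the first weight matrix is zero, and the labels are exactly uncorrelated with the inputs. The construction is therefore destroyed by any label noise. It also needs $d=O(\sqrt N)$. Both restrictions are raised as open questions in \cite[Section 2.1]{dls}, where a five-layer sigmoid network with randomly perturbed labels is named as a case that might have no bad local minima. The question on labels also appears in the survey \cite{survey}. We show that the answers depend on whether $\sigma$ solves a certain linear differential equation.

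\subsection{Our Contributions}

\begin{itemize}
\item Theorem \ref{thm:main} gives sub-optimal local minima for an open set of labels, at any depth and any widths. For Gaussian inputs it needs only $O(d)$ samples, so the two restrictions are lifted together.
\item Theorem \ref{thm:noise} shows that the labels need not be chosen at all. In noisy regression, tanh and sigmoid networks have sub-optimal local minima with probability tending to one.
\item Theorems \ref{thm:positive} and \ref{thm:class} identify activations, including erf and arctan, for which width does eliminate all sub-optimal local minima on normalized inputs.
\item Corollary \ref{cor:sharp} and Theorem \ref{thm:arctan} show that neither restriction can be removed for the whole activation class of Theorem A.
\end{itemize}

\begin{table}[htbp]
\centering\small
\caption{Conditions for sub-optimal local minima in arbitrarily wide networks. Constants may depend on the number $H$ of hidden layers and on the activation.}
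\begin{tabular}{llllll}
\toprule
Result & $H$ & Samples & Activation & Input Data & Output Data\\
\midrule
\cite{dls}, Thm 1 & any & $>d(d+3)/2$ & as in Theorem A & generic & zero measure\\
\cite{dls}, Thm 3 & 1 & $\ge6$, with $d=1$ & sigmoid & generic & open set\\
Thm \ref{thm:main}(a) & any & $d+O(1)$ & Assumption \ref{ass:act} & open set & open set\\
Thm \ref{thm:main}(b) & any & $O(d)$ & Assumption \ref{ass:act}, $C^2$ & Gaussian & open set\\
Thm \ref{thm:main}(c) & any & $d^2/2+O(d)$ & Assumption \ref{ass:act} & generic & open set\\
Thm \ref{thm:noise} & any & $N\to\infty$ & tanh, sigmoid & random & probability $\to1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Discussions}

\textbf{Similar activations, different landscapes.} The graphs of tanh and erf are nearly the same. Yet on Gaussian inputs, wide tanh networks can have bad local minima with $O(d)$ samples, while wide erf networks have none, for any labels, up to about $d^2/4$ samples.

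\textbf{Relation to training.} The minima we construct in wide networks contain duplicated neurons and are not strict. Our results concern their existence, and do not say that gradient descent finds them.

\subsection{Notation, Terminology and Organization}

``Generic'' means outside a Lebesgue null set. A local minimum is ``sub-optimal'' or ``bad'' if some other point has smaller loss. Norms are Euclidean or Frobenius unless marked otherwise, $\circ$ is the entrywise product, and $\tilde\bx=(1,\bx)$.

Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} fixes the model. Section \ref{sec:results} states the results, Section \ref{sec:overview} outlines the arguments, and Section \ref{sec:proof} proves Theorem \ref{thm:main}. The remaining proofs are in the appendices.

\section{Related Works}\label{sec:related}

\subsection{Examples of Sub-optimal Local Minima}

\textbf{Activations with an affine piece.} Such activations let a network imitate an affine model. This gives bad local minima for all non-affine labels; see \cite{yun,he,dls} and, in the most general form, \cite{ck}. The mechanism is not available for the analytic activations above.

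\textbf{Smooth activations.} An example with two neurons and three samples appears in \cite{yun}. Petzka and Sminchisescu \cite{ps} show that deep, wide sigmoid networks with bad local minima exist. For almost all data they obtain only generalized minima, with some weights infinite. The closest result to ours is \cite[Theorem 3]{dls}, which gives an open set of labels for sigmoid with $d=H=1$. We know of no earlier result that gives an open set of labels at arbitrary depth and width for these activations.

\textbf{Neuron splitting.} Fukumizu and Amari \cite{fa} found that a local minimum can survive the duplication of a neuron when a certain matrix is definite. This was extended to deep networks in \cite{ps}. A detailed analysis for one hidden layer is in \cite{dls26}, where the matrix is called the inner Hessian. Our Lemmas \ref{lem:split} and \ref{lem:stable} are multi-layer versions of this idea. They also use the half-space inequality and the scheme of perturbing a narrow network and then splitting it, both from \cite{dls}. The new task is to make the inner Hessians of all layers definite at once, with few samples or on random data.

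\textbf{Limitation and open question.} Theorem \ref{thm:main} does not contain Theorem A. Its activation class is smaller, which is unavoidable, its sample bounds depend on the depth, and its open set of labels is for scalar outputs. We do not know whether $O(d)$ samples suffice for sigmoid on generic, rather than Gaussian, inputs.

\subsection{Other Related Works}

Known positive results for wide networks assume independent inputs or rank conditions \cite{gt,nh}, exclude only valleys or basins \cite{vbb,lds}, or modify the model \cite{liang}. Theorem \ref{thm:positive} covers all local minima of an unmodified network, for any $N$. Harmonic potentials and Earnshaw's theorem were used by Panigrahy et al.\ \cite{prsz} to study a population loss with one hidden layer. Our maximum principle is in the same spirit, but treats the empirical loss with arbitrary labels.

\section{Network Model}\label{sec:model}

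We use the model of \cite{dls}. There are $H\ge1$ hidden layers of widths $d_1,\dots,d_H$, with $d_0=d$ inputs and $d_{H+1}$ outputs. The data are $X=[\bx_1,\dots,\bx_N]\in\R^{d\times N}$ and $Y\in\R^{d_{H+1}\times N}$. With $T_0=X$, set
\[
Z_h=W_hT_{h-1}+\mathbf b_h\mathbf 1_N^\top,\qquad T_h=\sigma(Z_h)\quad(1\le h\le H),\qquad E(\Theta)=\|W_{H+1}T_H-Y\|^2,
\]
where $\Theta$ collects all weights and biases. For scalar outputs we write $\by=Y^\top\in\R^N$. An invertible affine change of the inputs is a linear reparameterization of the first layer, so it does not affect the existence of bad local minima.

\section{Main Theorems and Discussions}\label{sec:results}

\subsection{Bad Local Minima for an Open Set of Labels}

\begin{assumption}\label{ass:act}
The activation $\sigma$ is analytic on some open interval $I$. If
\[
P_2\sigma''+P_1\sigma'+\gamma\sigma+\delta=0\quad\text{on }I
\]
for polynomials $P_1,P_2$ and constants $\gamma,\delta$, then $P_1=P_2=0$ and $\gamma=\delta=0$.
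\end{assumption}

Appendix \ref{app:useful} verifies this for sigmoid, tanh, SoftPlus, Swish, Mish and GELU. The class is dense in the continuous functions under uniform convergence: any of them can be approximated by a $C^2$ function equal to $c+\eps\tanh$ on a short interval.

Fix $\sigma$ and $H$, and let $d_{H+1}=1$. Call $X$ \emph{robustly bad} if there are a neighborhood $\mathcal X$ of $X$ and a non-empty open set $\mathcal Y\subseteq\R^N$ such that $E$ has a sub-optimal local minimum for all data in $\mathcal X\times\mathcal Y$ and \emph{all} widths $d_1,\dots,d_H\ge1$. Put
\[
D_H=2H+1+\sum_{h=1}^Hh(2h+1),\qquad\text{so that } D_1=6,\ D_2=18 .
\]

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass:act} holds, and let $H,d\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If $N\ge d+D_H-1$, a non-empty open set of $X$ is robustly bad.
\item If also $\sigma\in C^2(\R)$, there are $C,c>0$ depending only on $\sigma$ and $H$ such that, for $N\ge Cd$, a matrix $X$ with independent standard Gaussian entries is robustly bad with probability at least $1-e^{-cN}$.
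\item If $N\ge d(d-1)/2+D_Hd$, generic $X$ is robustly bad.
\end{enumerate}
\end{theorem}

The case $d=H=1$ of (c), for sigmoid, recovers \cite[Theorem 3]{dls}. Repeating the label row gives bad local minima for any number of outputs under the same sample bounds. When $\sigma'$ has no zero, sufficiently wide networks have no bad local minima on affinely independent inputs (see the end of Appendix \ref{app:positive}). For such $\sigma$, part (a) is therefore optimal up to an additive constant and part (b) up to a constant factor.

An open set of labels may still be small. The next theorem shows that, for large samples, bad local minima are the typical case.

\begin{theorem}\label{thm:noise}
Fix $H,d\ge1$ and $\tau>0$. Draw the $\bx_n$ independently from a density that is bounded between positive constants on a convex body $\Omega\subset\R^d$ and vanishes outside it. Let $y_n=f_*(\bx_n)+\tau g_n$, where $f_*$ is continuous and non-constant on $\Omega$, and the $g_n$ are independent standard Gaussians, independent of the inputs. Let $\sigma$ be tanh, or let $\sigma$ be sigmoid and $f_*>0$. Then with probability tending to one as $N\to\infty$, the loss $E$ has a sub-optimal local minimum for every choice of widths with $d_H\ge2$.
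\end{theorem}

The widths may grow arbitrarily fast with $N$, and $\tau$ may be arbitrarily small. Thus random perturbation of the labels does not remove the bad local minima of the five-layer sigmoid network mentioned in \cite{dls}.

\subsection{No Bad Local-Min for Activations of Elliptic Type}

\begin{definition}
A non-polynomial analytic function $\sigma:\R\to\R$ is of \emph{elliptic type} if
\begin{equation}\label{eq:ode}
p\sigma''+q\sigma'+\gamma\sigma=0
\end{equation}
for a constant $\gamma$ and polynomials $p,q$ with $\deg p\le2$, $\deg q\le1$ and $p>0$ on $\R$.
\end{definition}

Examples are erf, with $\sigma''+2z\sigma'=0$, and arctan, with $(1+z^2)\sigma''+2z\sigma'=0$. Others are $z/\sqrt{1+z^2}$, $z+\sqrt{z^2+4}$, $e^z$, $e^{-z^2}$ and $\sin z$. By an ellipsoid we mean the image of the unit sphere under an invertible affine map.

\begin{theorem}\label{thm:positive}
Let $\sigma$ be of elliptic type, let the inputs be distinct points of an ellipsoid, and let $d_1\ge Nd_2$. If $H\ge2$, suppose also that $\sigma'$ has no zero and that $d_h\ge d_{h+1}+N$ for $2\le h\le H$. Then for every $Y$, every local minimum of $E$ has zero loss.
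\end{theorem}

For one hidden layer and scalar output, the width condition is $d_1\ge N$, as in \cite{yu}.

\begin{corollary}\label{cor:sharp}
Let $\sigma$ and the widths be as in Theorem \ref{thm:positive}. The loss has no sub-optimal local minimum for any $Y$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item for a non-empty open set of $X$, if $N\le d(d+3)/2$;
\item for standard Gaussian $X$, with probability tending to one as $d\to\infty$, if $N\le(1-\eps)d^2/4$ for a fixed $\eps>0$.
\end{enumerate}
\end{corollary}

Since erf satisfies the hypothesis of Theorem A, the sample bound of that theorem cannot be lowered even by one, at any depth. For one hidden layer, Theorem \ref{thm:positive} has a converse.

\begin{theorem}\label{thm:class}
Let $H=1$ and $d\ge2$. Let $\sigma$ be analytic on $\R$, non-polynomial and not of elliptic type. Then some matrix $X$ of distinct unit vectors in $\R^d$ is robustly bad.
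\end{theorem}

Finally, the restriction on labels in Theorem A cannot be removed for all of its activations, however large $N$ is.

\begin{theorem}\label{thm:arctan}
Let $\sigma=\arctan$, $H=d=d_2=1$ and $d_1\ge N$, and let the inputs be distinct. Then for generic $\by$, every local minimum of $E$ has zero loss.
\end{theorem}

\section{Proof Overview}\label{sec:overview}

\textbf{Theorems \ref{thm:main} and \ref{thm:noise}.} We work with a \emph{chain}, a network with one neuron per layer. If its inner Hessians are all positive definite at a critical point, then copying its neurons gives a local minimum at every width. This condition survives perturbation of the data. For a chain that reads one input coordinate, Assumption \ref{ass:act} makes the curvature terms of different layers linearly independent, so they can be prescribed one layer at a time. The other $d-1$ coordinates add only $O(d)$ linear equations and $H$ matrix inequalities, whereas \cite{dls} solves about $d^2/2$ equations. For Theorem \ref{thm:noise}, we find an approximate copy of a fixed bad data set inside a thin slab of the random data, and saturate the first layer outside the slab.

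\textbf{Theorem \ref{thm:positive}.} On a sphere, \eqref{eq:ode} becomes an elliptic equation for the output of a neuron as a function of its weights. After a penalization, this gives each neuron a direction of negative curvature. With enough neurons, these directions can be combined so that their first-order effects cancel.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Preliminaries}

Write $\bx=(s,\xi)\in\R\times\R^{d-1}$. A chain has parameters $\theta=(b_1,w_1,\eta,b_2,w_2,\dots,b_H,w_H)$ and computes
\[
z_1=b_1+w_1s+\eta^\top\xi,\qquad t_h=\sigma(z_h),\qquad z_{h+1}=b_{h+1}+w_{h+1}t_h .
\]
Let $\theta_{\le h}$ denote the parameters of the first $h$ layers, and let $\bt_h\in\R^N$ list the values of $t_h$ on the inputs. Put $\pi_h=\prod_{k>h}w_k\sigma'(z_k)$, the derivative of $t_H$ with respect to $t_h$. For $\br\in\R^N$ define
\[
\varphi(\theta)=\langle\br,\bt_H(\theta)\rangle,\qquad
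A_h=\sum_nr_n\,\pi_h(\bx_n)\,\nabla^2_{\theta_{\le h}}t_h(\bx_n).
\]
In particular $A_H=\nabla^2\varphi$.

\begin{definition}
A pair $(\theta,\br)$ is a \emph{certificate} for $X$ if $\sigma$ is $C^2$ near every $z_h(\bx_n)$, the weights $w_2,\dots,w_H$ and the vector $\bt_H$ are non-zero, and
\[
\varphi(\theta)=0,\qquad\nabla\varphi(\theta)=0,\qquad A_h\succ0\quad(1\le h\le H).
\]
\end{definition}

If $\nabla\varphi(\theta)=0$ and $w_2,\dots,w_H\ne0$, then for every direction $\omega$ in parameter space,
\begin{equation}\label{eq:A}
\omega^\top A_h\omega=\sum_{k\le h}\sum_nr_n\big[\pi_k\,\sigma''(z_k)\,(\partial_\omega z_k)^2\big](\bx_n).
\end{equation}
This is clear for $h=1$. For $h\ge2$, let $\omega_h$ be the $w_h$-coordinate of $\omega$. The chain rule gives
\[
\pi_h\partial_\omega^2t_h=\pi_h\sigma''(z_h)(\partial_\omega z_h)^2+\pi_{h-1}\partial^2_\omega t_{h-1}+2(\omega_h/w_h)\,\pi_{h-1}\partial_\omega t_{h-1}.
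\]
The last term pairs with $\br$ to a first derivative of $\varphi$, which is zero. So \eqref{eq:A} follows by induction.

\subsection{Existence of Local Minimum}

\begin{lemma}\label{lem:split}
Let $(\theta,\br)$ be a certificate, $v>0$ and $\by=v\bt_H(\theta)-\br$. For all widths, $E$ has a local minimum with network output $v\bt_H(\theta)$. It is sub-optimal if $d_H\ge2$.
\end{lemma}

\begin{proof}
Define $\Theta$ as follows. Each first-layer neuron has parameters $(b_1,w_1,\eta)$. Each neuron of layer $h\ge2$ has bias $b_h$ and all incoming weights equal to $w_h/d_{h-1}$. All output weights equal $v/d_H$. The output is then $v\bt_H(\theta)$.

Let $\rho_h=(r_n\pi_h(\bx_n))_n$, evaluated at $\theta$. We claim that there are $c_h>0$ such that, for $\Theta'$ near $\Theta$, the output vector of every neuron of layer $h$ has the form
\begin{equation}\label{eq:cone}
\bt_h(\theta')+\be\qquad\text{with}\qquad\langle\rho_h,\be\rangle\ge c_h\|\be\|.
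\end{equation}
Here $\theta'$ and $\be$ depend on the neuron, and $\theta'\to\theta_{\le h}$, $\be\to0$ as $\Theta'\to\Theta$.

For $h=1$ take $\be=0$. For $h\ge2$, the incoming weights of a neuron all have the sign of $w_h$. By induction its pre-activation is
\[
b'\mathbf 1+w'\sum_k\alpha_k\big(\bt_{h-1}(\theta^k)+\be^k\big),\qquad\alpha_k>0,\quad\sum_k\alpha_k=1,
\]
with $(b',w')\to(b_h,w_h)$. Put $\bar\theta=\sum\alpha_k\theta^k$, $V=\sum\alpha_k\|\theta^k-\bar\theta\|^2$ and $\be^0=\sum\alpha_k\bt_{h-1}(\theta^k)-\bt_{h-1}(\bar\theta)$. In the Taylor expansion at $\bar\theta$ the linear terms cancel, so $\|\be^0\|\le CV$. Since $A_{h-1}\succ0$, the function $\langle\rho_{h-1},\bt_{h-1}(\cdot)\rangle$ is strongly convex near $\theta_{\le h-1}$, so $\langle\rho_{h-1},\be^0\rangle\ge cV$. By the triangle inequality, $\bar\be=\be^0+\sum\alpha_k\be^k$ satisfies $\langle\rho_{h-1},\bar\be\rangle\ge c'\|\bar\be\|$ for a constant $c'>0$.

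Let $\theta'=(\bar\theta,b',w')$. By the mean value theorem, the output of the neuron is $\bt_h(\theta')+\mathbf m\circ\bar\be$, where $m_n\to w_h\sigma'(z_h(\bx_n))$. Thus $\mathbf m$ is bounded and $\rho_h\circ\mathbf m\to\rho_{h-1}$. For $\Theta'$ near $\Theta$ we get $\langle\rho_h,\mathbf m\circ\bar\be\rangle\ge(c'/2)\|\bar\be\|$, which proves \eqref{eq:cone}.

We have $\varphi\ge0$ near $\theta$ and $\rho_H=\br$. By \eqref{eq:cone}, every neuron of the last hidden layer therefore has non-negative inner product with $\br$. The output weights stay positive, so the change $\Delta$ in the network output satisfies $\langle\br,\Delta\rangle\ge0$. Hence $E(\Theta')-E(\Theta)=2\langle\br,\Delta\rangle+\|\Delta\|^2\ge0$.

Changing only $b_H$ slightly gives $\theta''$ with $\varphi(\theta'')>0$. If $d_H\ge2$, the network can output $v\bt_H(\theta)-\eps\bt_H(\theta'')$. Its loss $\|\br-\eps\bt_H(\theta'')\|^2$ is below $\|\br\|^2$ for small $\eps>0$.
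\end{proof}

\subsection{Sub-Optimality and Stability of Constructed Local-Min}

\begin{lemma}\label{lem:stable}
In the setting of Lemma \ref{lem:split}, $(\theta,v)$ is a critical point of the chain loss $\frac12\|v\bt_H-\by\|^2$ with positive definite Hessian. Every $X$ that has a certificate is robustly bad.
\end{lemma}

\begin{proof}
The gradient is $(v\nabla\varphi,\varphi)=0$. The second derivative in the direction $(\omega,\dot v)$ is
\[
\|\dot v\,\bt_H+v\,\partial_\omega\bt_H\|^2+v\,\omega^\top A_H\omega ,
\]
which is positive unless $(\omega,\dot v)=0$.

Let $\bt''=\bt_H(\theta'')$, with $\theta''$ as above. Networks of all widths can output any multiple of $\bt''$. The best multiple has loss $\|\by\|^2-\langle\by,\bt''\rangle^2/\|\bt''\|^2$, while our local minimum has loss $\|\br\|^2=\|\by\|^2-v^2\|\bt_H\|^2$. As $v\to0$ we have $\langle\by,\bt''\rangle\to-\varphi(\theta'')\ne0$. Fix $v>0$ so small that the first loss is strictly smaller than the second.

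By the implicit function theorem, the chain loss has a critical point that varies continuously with the data near $(X,\by)$. Let $\br$ be its residual. Criticality and $v>0$ give $\varphi=0$ and $\nabla\varphi=0$. The other conditions of a certificate are open, and so is the strict comparison of losses. Lemma \ref{lem:split} now gives a sub-optimal local minimum for all nearby data and all widths.
\end{proof}

\subsection{A Linear System for Certificates}

From now on $(b_1,w_1,\eta)=(0,1,0)$ and all $w_h\ne0$. Then $z_h,t_h,\pi_h$ are functions of $s$ alone, and primes on them denote $d/ds=\partial_{b_1}$. We consider them on an open interval $J$ that every $z_h$ maps into the region where $\sigma$ is analytic. Put $t_0=s$ and $\cF_0=\cV_0=\spn\{1,s\}$, and define
\begin{align*}
\cF_h&=\spn\{1,t_h\}+\sigma'(z_h)\cF_{h-1},\\
\cV_h&=\spn\{1,t_h\}+\sigma'(z_h)\cV_{h-1}+\sigma''(z_h)\cF_{h-1}^2 ,
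\end{align*}
where $\cF^2$ is the span of all products of two members of $\cF$. The derivatives of $z_h$ with respect to the $b_k$ and $w_k$ span $\cF_{h-1}$. Call the chain \emph{free} if, for each $1\le h\le H$, an identity
\begin{equation}\label{eq:free}
f\sigma''(z_h)+g\sigma'(z_h)+\gamma\sigma(z_h)+\delta=0,\qquad f\in\cF_{h-1}^2,\quad g\in\cV_{h-1},\quad\gamma,\delta\in\R,
\end{equation}
forces $f=g=0$ and $\gamma=\delta=0$. By analyticity, freeness persists when $J$ is shrunk. The next lemma is proved in Appendix \ref{app:free}.

\begin{lemma}\label{lem:free}
(a) Under Assumption \ref{ass:act}, there is a free chain such that on $J$ all $z_h'$ are positive and all $z_h$ lie in one interval on which $\sigma'$ and $\sigma''$ have no zero.
(b) For sigmoid and tanh, every chain with non-zero weights $w_h$ is free.
\end{lemma}

Fix a free chain, and let
\[
\cG_0=\spn\{t_H\}+\sigma'(z_H)\cF_{H-1},\qquad\cG_h=\pi_h\sigma''(z_h)\cF_{h-1}^2\quad(1\le h\le H).
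\]
Freeness makes the sum defining each $\cV_h$ direct, so induction on the depth gives $\cV_H=\cF_H\oplus\cG_1\oplus\dots\oplus\cG_H$. Since $\cG_0\subseteq\cF_H$, the sum
\[
\cU=\cG_0\oplus\cG_1\oplus\dots\oplus\cG_H
\]
is direct too. From $\dim\cF_{h-1}\le2h$ we get $D:=\dim\cU\le D_H$. The space $\cU$ contains
\[
\kappa_h=\sum_{k\le h}\pi_k\sigma''(z_k)(z_k')^2 .
\]
For the chain of Lemma \ref{lem:free}(a), the $k$-th term equals $t_H'z_k'\,\sigma''(z_k)/\sigma'(z_k)$. For that chain, $\kappa_1,\dots,\kappa_H$ therefore have one common non-zero sign throughout $J$.

\begin{lemma}\label{lem:system}
For a free chain $\theta$ there is a linear functional $\Lambda$ on $\cU$, with $\Lambda\kappa_h>0$ for all $h$, that has the following property. Suppose that $\sigma$ is $C^2$ near every $z_h(\bx_n)$, that $r_n=0$ whenever $s_n\notin J$, and that
\begin{gather}
\sum_nr_nf(s_n)=\Lambda f,\qquad\sum_nr_nf(s_n)\,\xi_n=0\qquad(f\in\cU),\label{eq:lin}\\
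\sum_nr_n\kappa_h(s_n)\,\xi_n\xi_n^\top\succ0\qquad(1\le h\le H).\label{eq:pd}
\end{gather}
Then $(\theta,\br)$ is a certificate. For $d=1$, the conditions involving $\xi$ are empty.
\end{lemma}

\begin{proof}
The functions $\pi_h\sigma''(z_h)t_{h-1}^j$, $j=0,1,2$, are linearly independent members of $\cG_h$. Choose a functional $\Lambda_h$ on $\cU$ that takes the values $1,0,1$ on them and vanishes on all other summands of $\cU$. For directions $\omega$ with no $\eta$-component, put
\[
B_h(\omega)=\Lambda_h\big[\pi_h\sigma''(z_h)(\partial_\omega z_h)^2\big].
\]
This quadratic form involves only the first $h$ layers, and its $(b_h,w_h)$-block is the identity. Set $\eps_1=1$. If $\sum_{k<h}\eps_kB_k$ is positive definite on the first $h-1$ layers, then $\sum_{k\le h}\eps_kB_k$ is positive definite on the first $h$ layers for small $\eps_h>0$. Indeed, the Schur complement of the block $\eps_hI$ is $\sum_{k<h}\eps_kB_k+O(\eps_h)$. Choose the $\eps_h$ in this way and let $\Lambda=\sum_h\eps_h\Lambda_h$. Taking $\omega$ in the $b_1$-direction shows that $\Lambda\kappa_h>0$.

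The function $t_H$ and its derivatives in the $b_k,w_k$ lie in $\cG_0$, on which $\Lambda$ vanishes. Also $\nabla_\eta t_H=t_H'\xi$ with $t_H'\in\cG_0$. So \eqref{eq:lin} gives $\varphi=0$ and $\nabla\varphi=0$. Now use \eqref{eq:A} and $\nabla_\eta z_k=z_k'\xi$. By \eqref{eq:lin}, the block of $A_h$ not involving $\eta$ is $\sum_{k\le h}\eps_kB_k$, and the mixed block is zero. The $\eta$-block is the matrix in \eqref{eq:pd}. Hence $A_h\succ0$. Finally $\bt_H\ne0$, because we may shrink $J$ at the outset so that $t_H$ has no zero on it.
\end{proof}

\subsection{Solving the System}

Take the chain of Lemma \ref{lem:free}(a), and shrink $J$ so that the members of $\cU$ are bounded. By Lemmas \ref{lem:stable} and \ref{lem:system}, it remains to solve \eqref{eq:lin} and \eqref{eq:pd}.

\textbf{Part (a).} Choose $s^1,\dots,s^D\in J$ whose evaluation functionals form a basis of the dual of $\cU$, and write
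\begin{equation}\label{eq:quad}
\Lambda f=\sum_i\mu_if(s^i).
\end{equation}
Since $\Lambda\kappa_1>0$ and the $\kappa_h$ share one sign, some $i_0$ has $\mu_{i_0}\kappa_h(s^{i_0})>0$ for all $h$. Let $\xi^1,\dots,\xi^d$ be the vertices of a simplex in $\R^{d-1}$ with centroid $0$. Use the inputs $(s^{i_0},\xi^k)$ with residuals $\mu_{i_0}/d$, and the inputs $(s^i,0)$, $i\ne i_0$, with residuals $\mu_i$. These $d+D-1$ samples satisfy \eqref{eq:lin} and \eqref{eq:pd}. Place any further samples in $J\times\R^{d-1}$ with residual zero. Being robustly bad is an open condition by definition.

\textbf{Part (b).} All constants below depend only on the chain. Let $F=(F_1,\dots,F_D)$ be a basis of $\cU$, extended by zero outside $J$, that is orthonormal for the standard Gaussian measure. Put
\[
\psi=\sum_i(\Lambda F_i)F_i,\qquad\mathbf a_n=F(s_n)\otimes(1,\xi_n)\in\R^{Dd},\qquad\bar{\mathbf a}=\mathbb E[\psi(s_n)\mathbf a_n].
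\]
Then \eqref{eq:lin} reads $\sum_nr_n\mathbf a_n=\bar{\mathbf a}$, and $\mathbb E[\psi\kappa_h\,\xi\xi^\top]=(\Lambda\kappa_h)I$. For a unit vector $u$, the variable $\langle u,\mathbf a_n\rangle$ has second moment $1$ and bounded sub-Gaussian norm. Its fourth moment is thus bounded, and H\"older's inequality gives $c_0\le\mathbb E|\langle u,\mathbf a_n\rangle|\le1$ with $c_0>0$.

Fix $\eps>0$. For $N\ge C(\eps)d$, the following hold with probability at least $1-e^{-c(\eps)N}$:
\begin{gather}
\Big\|\frac1N\sum_n\psi(s_n)\mathbf a_n-\bar{\mathbf a}\Big\|\le\eps,\qquad
\min_{\|u\|=1}\frac1N\sum_n|\langle u,\mathbf a_n\rangle|\ge\frac{c_0}2,\label{eq:c1}\\
\Big\|\frac1N\sum_n(\psi\kappa_h)(s_n)\xi_n\xi_n^\top-(\Lambda\kappa_h)I\Big\|_{\rm op}\le\eps,\qquad
\Big\|\frac1N\sum_n\xi_n\xi_n^\top\Big\|_{\rm op}\le2 .\label{eq:c2}
\end{gather}
To see this, test each quantity on a fixed unit vector. The result is an average of independent variables of bounded sub-exponential norm. By Bernstein's inequality it deviates from its mean by a fixed amount with probability $2e^{-\Omega(N)}$. Take a union bound over a $\delta$-net with at most $(3/\delta)^{Dd}$ points \cite[Chapters 2 and 4]{vershynin}. This gives the three upper bounds. It also shows that the seminorm $N^{-1}\sum_n|\langle u,\mathbf a_n\rangle|$ lies in $[3c_0/4,2]$ on the net. The seminorm is then at most $4$ on the whole sphere, and hence at least $3c_0/4-4\delta$ there. Take $\delta=c_0/16$.

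This seminorm is the support function of the convex set $\{N^{-1}\sum_ne_n\mathbf a_n:|e_n|\le1\}$, so the set contains the ball of radius $c_0/2$. By \eqref{eq:c1} there are numbers $|e_n|\le2\eps/c_0$ such that $r_n=(\psi(s_n)+e_n)/N$ solves \eqref{eq:lin}. We may take $e_n=0$ when $s_n\notin J$, since then $\mathbf a_n=0$. By \eqref{eq:c2}, the matrix in \eqref{eq:pd} is within $\eps+4\eps\sup_J|\kappa_h|/c_0$ of $(\Lambda\kappa_h)I$ in operator norm. It is positive definite once $\eps$ is a small enough constant.

\textbf{Part (c).} Fix $s_0\in J$. By Lemma \ref{lem:zoom} in Appendix \ref{app:useful}, there are a basis $f_1,\dots,f_D$ of $\cU$ and distinct integers $k_i\ge0$ with $\eps^{-k_i}f_i(s_0+\eps s)\to s^{k_i}$ as $\eps\to0$. Consider the monomials
\[
s^{k_i},\qquad s^{k_i}\xi_a,\qquad\xi_a\xi_b\quad(a\le b),
\]
where $\xi_a$ now denotes a coordinate of $\xi$. They are distinct, and there are $Dd+d(d-1)/2\le N$ of them. So their evaluation vectors on the inputs are linearly independent for all $X$ outside a proper algebraic set. Fix such an $X$, and make the affine change $s_n\mapsto s_n^\eps=s_0+\eps s_n$. For small $\eps>0$, all $s_n^\eps$ lie in $J$. The matrix of values of $\eps^{-k_i}f_i(s^\eps)$, $\eps^{-k_i}f_i(s^\eps)\xi_a$ and $\xi_a\xi_b$ converges to a matrix of full rank. Hence there are vectors $\br^\eps$, bounded as $\eps\to0$, with
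\[
\sum_nr_n^\eps f(s_n^\eps)(1,\xi_n)=0\quad(f\in\cU),\qquad\sum_nr_n^\eps\xi_n\xi_n^\top=\operatorname{sign}(\kappa_1(s_0))\,I .
\]
Boundedness gives $\sum_nr_n^\eps\kappa_h(s_n^\eps)\xi_n\xi_n^\top\to|\kappa_h(s_0)|I$. Fix a small $\eps$ for which these $H$ matrices are positive definite. By full rank, \eqref{eq:lin} has a solution $\br^0$ on the transformed inputs. Then $\br^0+K\br^\eps$ satisfies \eqref{eq:lin} and \eqref{eq:pd} for large $K$. This proves Theorem \ref{thm:main}. \qed

\section{Conclusion}

For the common smooth activations, bad local minima of deep and wide networks are stable under perturbation of the data and can occur with linearly many samples. For tanh and sigmoid they are typical in noisy regression. For activations of elliptic type, width and input normalization together remove them. The exact dependence on depth, and the sample threshold for sigmoid on generic inputs, remain open.

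\appendix

\section{Useful Facts on Analytic Functions}\label{app:useful}

\begin{lemma}\label{lem:zoom}
Let $\mathcal W$ be a finite-dimensional space of analytic functions on an open interval containing $s_0$. There are a basis $(f_i)$ of $\mathcal W$ and distinct integers $k_i\ge0$ such that $\eps^{-k_i}f_i(s_0+\eps s)\to s^{k_i}$ as $\eps\to0$, uniformly for bounded $s$.
\end{lemma}

\begin{proof}
Gaussian elimination on Taylor coefficients gives a basis with distinct leading terms $(s-s_0)^{k_i}$.
\end{proof}

\textbf{Verification of Assumption \ref{ass:act}.} Differentiating a non-trivial relation gives the non-trivial equation
\[
P_2\sigma'''+(P_2'+P_1)\sigma''+(P_1'+\gamma)\sigma'=0 .
\]
If $\sigma'$ is meromorphic on $\mathbb C$, comparing pole orders shows that each of its poles is a zero of the leading non-zero coefficient. So there are finitely many poles. For sigmoid, tanh, SoftPlus, Swish and Mish, $\sigma'$ is meromorphic with infinitely many poles, so no relation exists.

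For GELU, $\sigma=z\Phi$ with $\Phi$ the Gaussian distribution function, and a relation reads
\[
(P_1+\gamma z)\Phi+\big((2-z^2)P_2+zP_1\big)\Phi'+\delta=0 .
\]
Letting $z\to-\infty$ gives $\delta=0$, and $z\to+\infty$ gives $P_1=-\gamma z$. Then $(2-z^2)P_2=\gamma z^2$, and $z=\sqrt2$ gives $\gamma=0$. Hence $P_1=P_2=0$.

\section{Proof of Theorem \ref{thm:noise}}

\subsection{A Fixed Bad Pattern}

Write $\vartheta=(\theta,v)$ and $f(\bx;\vartheta)=vt_H(\bx)$. Let $f_\pm(\vartheta)$ be the output when $t_1$ is replaced by $\sigma_\pm=\sigma(\pm\infty)$. For a hyperplane through the interior of $\Omega$, let $P_\pm$ be the probabilities of its two sides, and let $m_\pm$ be the conditional means of $f_*$ on them. We use the Cram\'er--Wold theorem: a finite signed measure that vanishes on all half-spaces is zero.

\emph{Case $H\ge2$.} Apply this theorem to $f_*-\mathbb Ef_*$ times the input law. It gives a hyperplane with $m_-\ne m_+$. Take $v>0$ so large that $m_\pm/v$ lie in the range of $\sigma$. Take $\eta=0$ and $(b_h,w_h)=(0,1)$ for $h<H$. The two saturated values $t_{H-1}^\pm$ are distinct, so we can solve $b_H+w_Ht_{H-1}^\pm=\sigma^{-1}(m_\pm/v)$, and $w_H\ne0$. Call this point $\vartheta^0$, and put $\mathbf g=(f_-,f_+)$. Then $\mathbf g(\vartheta^0)=(m_-,m_+)$. The Jacobian $D\mathbf g(\vartheta^0)$ is onto, since its $(b_H,w_H)$-minor is a non-zero multiple of $t_{H-1}^+-t_{H-1}^-$.

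\emph{Case $H=1$.} Choose an oriented hyperplane with
\[
m:=\frac{\sum_\pm P_\pm\sigma_\pm m_\pm}{\sum_\pm P_\pm\sigma_\pm^2}>0 .
\]
For sigmoid any hyperplane works. For tanh, reversing the orientation changes the sign of $m$. If $m$ were always zero, moving the hyperplane to the boundary would give $\mathbb Ef_*=0$, and Cram\'er--Wold would give $f_*=0$. Let $\vartheta^0$ have first layer $(0,1,0)$ and $v=m$, and put $\mathbf g(\vartheta)=v$.

In both cases, make an affine change so that the hyperplane is $\{x_1=0\}$, its positive side is $\{x_1>0\}$, and $[-1,1]^d\subseteq\Omega$. Here $x_1$ is the first coordinate. The chain is free by Lemma \ref{lem:free}(b). Take $s^i,\mu_i$ as in \eqref{eq:quad}, and a centered simplex $\xi^1,\dots,\xi^d$ in $(-1,1)^{d-1}$. The $K=Dd$ inputs $(s^i,\xi^k)$ with residuals $\mu_i/d$ satisfy \eqref{eq:lin}. They satisfy \eqref{eq:pd} because $\Lambda\kappa_h>0$. Give them the labels $vt_H(s^i)-\mu_i/d$. We call these $K$ labeled points the \emph{pattern}.

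\subsection{The Pattern Occurs in the Data}

Let $L=\sqrt{\log N}$. For $1\le j\le N^{1/4}$, use the coordinate $s=Nx_1-3jL$, and call $\{|s|<L\}$ the $j$-th slab. The slabs are disjoint. In the coordinates $(s,\xi,y)$, surround each pattern point by a box of side $1/L$. Let $\mathcal E_j$ be the event that each box contains exactly one sample and the slab contains no other sample.

Each box has probability $p_{jk}\ge cL^{-d-1}/N$, and the slab has probability $q_j\le CL/N$. Hence
\[
\mathbb P(\mathcal E_j)=\frac{N!}{(N-K)!}\,(1-q_j)^{N-K}\prod_kp_{jk}\ge N^{-o(1)} .
\]
For $i\ne j$, the analogous formula and $1-q_i-q_j\le(1-q_i)(1-q_j)$ give
\[
\mathbb P(\mathcal E_i\cap\mathcal E_j)\le\big[(1-q_i)(1-q_j)\big]^{-K}\,\mathbb P(\mathcal E_i)\mathbb P(\mathcal E_j)=(1+o(1))\,\mathbb P(\mathcal E_i)\mathbb P(\mathcal E_j).
\]
Since $\sum_j\mathbb P(\mathcal E_j)\to\infty$, Chebyshev's inequality shows that some $\mathcal E_j$ occurs with probability tending to one. The following events also have probability tending to one:
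\begin{enumerate}[label=(\roman*)]
\item all $|y_n|\le\log N$;
\item every interval of length $1/N$ contains at most $\log N$ first coordinates;
\item on each side of $\{x_1=0\}$, the fraction of samples and the mean label are within $N^{-1/4}$ of $P_\pm$ and $m_\pm$.
\end{enumerate}
For (ii), use a grid of $O(N)$ intervals, each of which contains $k$ or more points with probability at most $C^k/k!$. It now suffices to prove the conclusion for large $N$ along any sequence of data sets satisfying (i)--(iii) and some $\mathcal E_j$.

\subsection{Local-Min for the Full Data Set}

Use the input coordinates $(s,\xi)$ of that slab. Let $N_\pm$ and $\bar y_\pm$ be the number and the mean label of the samples with $\pm s\ge L$. These groups differ from the two sides of $\{x_1=0\}$ by $O(N^{1/4}L\log N)$ samples. Hence $N_\pm/N\to P_\pm$ and $\bar y_\pm\to m_\pm$.

For $\vartheta$ in a small fixed neighborhood of $\vartheta^0$, a sample with $\pm s\ge L$ has $\pm z_1\ge|s|/2$. So $t_1-\sigma_\pm$ and its first two derivatives in $\vartheta$ are $O(s^2e^{-|s|/2})=O(e^{-|s|/4})$. The same holds for $f-f_\pm$. By (i) and (ii),
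\begin{equation}\label{eq:tail}
\sum_{|s_n|\ge L}(1+|y_n|)\,e^{-|s_n|/4}=O(e^{-L/4}\log^2N)\to0 .
\end{equation}
Let $\ell$ be the chain loss on the pattern. Up to an additive constant, the chain loss on all the data is therefore
\[
\ell(\vartheta)+\tfrac12(\mathbf g(\vartheta)-\bar{\mathbf g})^\top M(\mathbf g(\vartheta)-\bar{\mathbf g})+\mathcal R(\vartheta),\qquad\|\mathcal R\|_{C^2}\to0 .
\]
For $H\ge2$, here $M=\operatorname{diag}(N_-,N_+)$ and $\bar{\mathbf g}=(\bar y_-,\bar y_+)$. For $H=1$, $M=\sum_\pm N_\pm\sigma_\pm^2$ and $\bar{\mathbf g}=M^{-1}\sum_\pm N_\pm\sigma_\pm\bar y_\pm$. In both cases $M^{-1}\to0$ and $\bar{\mathbf g}\to\mathbf g(\vartheta^0)$. Critical points correspond to solutions $(\vartheta,\lambda)$ of
\[
\nabla\ell+D\mathbf g^\top\lambda+\nabla\mathcal R=0,\qquad\mathbf g-\bar{\mathbf g}-M^{-1}\lambda=0 .
\]
This system converges locally in $C^1$ to a system with the solution $(\vartheta^0,0)$. The Jacobian of the limit is invertible there, because $\nabla^2\ell(\vartheta^0)\succ0$ by Lemma \ref{lem:stable} and $D\mathbf g(\vartheta^0)$ is onto. So there are solutions $(\vartheta^N,\lambda^N)\to(\vartheta^0,0)$.

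Let $\br$ be the residual at $\vartheta^N$. Criticality gives $\varphi=0$ and $\nabla\varphi=0$. The contribution of the slab to $A_h$ tends to the positive definite matrix of the pattern. Outside the slab, $\pi_h\nabla^2t_h$ is within $O(e^{-|s|/4})$ of a bounded matrix $a_h^\pm$ that depends on the sample only through its side. By \eqref{eq:tail}, the remaining contribution is
\[
\sum_\pm a_h^\pm\sum_{\pm s_n\ge L}r_n+o(1).
\]
For $H=1$ we have $a_1^\pm=0$. For $H\ge2$, the inner sums equal $N_\pm(f_\pm-\bar y_\pm)+o(1)=\lambda^N_\pm+o(1)\to0$. So all $A_h\succ0$ for large $N$, and we have a certificate. Lemma \ref{lem:split} finishes the proof. \qed

\section{Proof of Theorem \ref{thm:positive} and Corollary \ref{cor:sharp}}\label{app:positive}

For $u\in\R^{d+1}$ put $\bt(u)=(\sigma(u^\top\tilde\bx_n))_n$. For continuous non-polynomial $\sigma$, the functions $\sigma(u^\top\tilde\bx)$ span a dense subspace of the continuous functions on any compact set \cite[Theorem 3.1]{pinkus}. So for distinct inputs, the vectors $\bt(u)$ span $\R^N$.

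\subsection{A Maximum Principle}

\begin{lemma}\label{lem:max}
Let $\sigma$ be analytic on $\R$ and non-polynomial, and let the inputs be distinct. Let $\mathcal L$ be a $C^2$ function on $\R^{k\times N}$. For $\Theta=(v_j,u_j)_{j\le m}$ with $v_j\in\R^k$ and $m\ge kN$, put $F(\Theta)=\sum_jv_j\bt(u_j)^\top$. Let $\Theta^0$ be a local minimum of $\mathcal L\circ F$. Suppose that near each $u_j^0$,
\begin{equation}\label{eq:pde}
\sum_{a,b}Q_{ab}(u)\,\partial_a\partial_b\bt+\sum_a\beta_a(u)\,\partial_a\bt+\gamma\bt=0
\end{equation}
with continuous coefficients and $Q\succ0$. Then $\nabla\mathcal L(F(\Theta^0))=0$.
\end{lemma}

\begin{proof}
Suppose that $G=\nabla\mathcal L(F(\Theta^0))\ne0$. Choose an open neighborhood on which $\Theta^0$ is a minimizer and \eqref{eq:pde} holds at every $u_j$. Let $\mathcal Z$ be the set of its points with $F=F(\Theta^0)$. Every point of $\mathcal Z$ is a local minimum, so $G\bt(u_j)=0$ there for all $j$.

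\emph{Step 1: each neuron is confined to a hypersurface.} Let $\phi(u)$ be the product of a non-zero row of $G$ with $\bt(u)$. It is analytic and not identically zero, so its order of vanishing is finite and upper semicontinuous. Replace $\Theta^0$ by a point of $\mathcal Z$ that minimizes the sum of the orders $o_j\ge1$ of $\phi$ at the $u_j$. At nearby points of $\mathcal Z$ no order can increase, so by minimality none changes. Let $\zeta_j$ be a partial derivative of $\phi$ of order $o_j-1$ with $\nabla\zeta_j(u_j^0)\ne0$. Then $\zeta_j(u_j)=0$ on $\mathcal Z$ near $\Theta^0$.

\emph{Step 2: a barrier.} The operator $\mathcal D=\sum Q_{ab}\partial_a\partial_b+\sum\beta_a\partial_a+\gamma\,v^\top\nabla_v$ annihilates $v\bt(u)^\top$. Put
\[
\chi_j(v,u)=\|v-v_j^0\|^2+\|u-u_j^0\|^2-M\zeta_j(u)^2 .
\]
At $(v_j^0,u_j^0)$ we have $\mathcal D\chi_j=2\tr Q-2M\nabla\zeta_j^\top Q\nabla\zeta_j$. Fix $M$ so large that $\mathcal D\chi_j<0$ near this point for every $j$.

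\emph{Step 3: a penalty.} Let $\Delta=F(\Theta)-F(\Theta^0)$ and $a=\langle G,\Delta\rangle$, and let $\Pi$ be the orthogonal projection onto $G^\perp$. Near $\Theta^0$, minimality gives $0\le a+C_0(\|\Pi\Delta\|^2+a^2)$ for some $C_0>0$. When $a$ is small and negative, $C_0a^2\le-a/2$. So in all cases $a\ge-2C_0\|\Pi\Delta\|^2$. Hence, near $\Theta^0$, the function
\[
\Gamma=a+(2C_0+1)\|\Pi\Delta\|^2
\]
is non-negative and vanishes only on $\mathcal Z$.

Take a closed ball around $\Theta^0$ on which all the above holds. At boundary points with $\Gamma=0$, Step 1 gives $\sum_j\chi_j(v_j,u_j)>0$. By compactness, $\Psi=K\Gamma+\sum_j\chi_j(v_j,u_j)$ is positive on the whole boundary for large $K$. Since $\Psi(\Theta^0)=0$, the function $\Psi$ has an interior minimizer $\Theta^*$.

\emph{Step 4: negative curvature.} Since $\Gamma$ is quadratic in $F$, there is a matrix $S$ with
\[
\Psi=\text{const}+\sum_jg_j(v_j,u_j)+K(2C_0+1)\|\Pi(F-F(\Theta^*))\|^2,\qquad g_j=\langle S,v\bt(u)^\top\rangle+\chi_j .
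\]
At $\Theta^*$ we have $\nabla g_j=0$, and so $\tr(Q\nabla_u^2g_j)=\mathcal Dg_j=\mathcal D\chi_j<0$. Thus there is a direction $\omega_j$, moving only $u_j$, with $\partial_{\omega_j}^2g_j<0$. The $m$ matrices $\Pi\,\partial_{\omega_j}F$ lie in a space of dimension $kN-1<m$. Choose $\omega=\sum c_j\omega_j\ne0$ with $\Pi\,\partial_\omega F=0$. Then $\partial_\omega^2\Psi=\sum c_j^2\,\partial^2_{\omega_j}g_j<0$ at $\Theta^*$, a contradiction.
\end{proof}

\subsection{Application to the Network}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
We may assume $\|\bx_n\|=1$, so that $\|\tilde\bx_n\|^2=2$. Choose $\eps>0$ with $p-2\eps\ge0$ on $\R$. Write $p(z)-2\eps=\sum_i(c_i+c_i'z)^2$ and $q(z)=q_0+q_1z$. Let $e_0$ be the unit vector of the bias coordinate, and set
\[
Q(u)=\eps I+\sum_i(c_ie_0+c_i'u)(c_ie_0+c_i'u)^\top\succ0,\qquad\beta(u)=q_0e_0+q_1u .
\]
For $z=u^\top\tilde\bx_n$ we have $\tilde\bx_n^\top Q\tilde\bx_n=p(z)$ and $\beta^\top\tilde\bx_n=q(z)$. So \eqref{eq:ode} gives \eqref{eq:pde}. For $H=1$, apply Lemma \ref{lem:max} with $\mathcal L(F)=\|F-Y\|^2$.

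Let $H\ge2$, and consider a local minimum. For $2\le h\le H$, the left kernel of $T_h$ has dimension at least $d_h-N\ge d_{h+1}$. So there is a $d_{h+1}\times d_h$ matrix $U_h$ of full row rank with $U_hT_h=0$. For small $\delta\ne0$, the matrix $W_{h+1}+\delta U_h$ has full row rank. These replacements change no pre-activation and no output, so the new point is still a local minimum with the same loss. There, put $G_h=\partial E/\partial Z_h$ and $G_{H+1}=2(W_{H+1}T_H-Y)$. Lemma \ref{lem:max}, with $F=W_2T_1$ and the other parameters frozen, gives $G_2=0$. Since
\[
G_h=\sigma'(Z_h)\circ(W_{h+1}^\top G_{h+1}),
\]
we obtain $G_3=\dots=G_{H+1}=0$ in turn.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
(a) The restrictions to the unit sphere of polynomials of degree at most two form a space of dimension $d(d+3)/2\ge N$. So there are $N$ points of the sphere at which such polynomials interpolate all values. For any nearby inputs there is then such a polynomial $g$, with small coefficients, satisfying $g(\bx_n)=\|\bx_n\|^2-1$. The inputs lie on the ellipsoid $\|\bx\|^2-g(\bx)=1$.

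(b) The ellipsoid fitting theorem \cite{cptx,mw} states that for $N\le(1-\eps)d^2/4$, with probability tending to one, some $S\succeq0$ satisfies $\bx_n^\top S\bx_n=1$ for all $n$. Almost surely $S$ can then be taken positive definite. Indeed, condition on the directions $\hat\bx_n=\bx_n/\|\bx_n\|$. The vector $(\|\bx_n\|^{-2})_n$ has a density, so it avoids the relative boundary of the convex cone $\{(\hat\bx_n^\top S\hat\bx_n)_n:S\succeq0\}$. The relative interior of this cone is the image of the positive definite matrices. Now apply Theorem \ref{thm:positive}.
\end{proof}

\textbf{Affinely independent inputs.} In this case, stationarity in $(W_1,\mathbf b_1)$ already gives $G_1=0$. Suppose that $\sigma\in C^1$, that $\sigma'$ has no zero, and that $d_h\ge d_{h+1}+N$ for $1\le h\le H$. The rank argument above then shows that every local minimum has zero loss. This back-propagation argument goes back to \cite{gt}.

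\section{Proof of Theorem \ref{thm:class}}

We first show that \eqref{eq:ode} fails for every non-zero triple $(p,q,\gamma)$ with $\deg p\le2$, $\deg q\le1$ and $p\ge0$ on $\R$. Suppose it holds. As $\sigma$ is not of elliptic type, $p=p_2(z-z_0)^2$ with $p_2\ge0$. If $p_2=0$ and $q$ is non-constant, take $z_0$ to be the root of $q$. Write $q=q_0+q_1(z-z_0)$ and $\sigma=\sum a_k(z-z_0)^k$. Then
\[
q_0(k+1)a_{k+1}+\big(p_2k(k-1)+q_1k+\gamma\big)a_k=0 .
\]
If $q_0=0$, the series terminates. If $q_0\ne0$ and $p_2>0$, it terminates or has radius of convergence zero. If $q_0\ne0$ and $p_2=0$, then $q_1=0$ and $\sigma''+(\gamma/q_0)\sigma'=0$, so $\sigma$ is of elliptic type. Each case contradicts the hypotheses.

By compactness of the set of triples of norm one, there is $L>0$ such that \eqref{eq:ode} also fails for every non-zero triple with $p\ge0$ on $[-L,L]$. Take the neuron $z=Lx_1$. Let $\mathcal A$ be the linear space of matrices $\sum_nr_n\sigma''(z(\bx_n))\tilde\bx_n\tilde\bx_n^\top$, where $\br$ ranges over the finitely supported signed measures on the unit sphere that annihilate $\sigma(z)$ and $\sigma'(z)\tilde\bx$.

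Suppose that $\mathcal A$ contains no positive definite matrix. By separation, some non-zero $Q\succeq0$ is orthogonal to $\mathcal A$. On the sphere, $\sigma''(z)\,\tilde\bx^\top Q\tilde\bx$ is then a linear combination of $\sigma(z)$ and the entries of $\sigma'(z)\tilde\bx$. Average this identity over the orthogonal maps fixing the first coordinate vector. The average of $\xi$ is $0$, and that of $\xi\xi^\top$ is $(1-x_1^2)I/(d-1)$. We obtain \eqref{eq:ode} on $[-L,L]$, and hence on $\R$, with $p(z)$ the average of $\tilde\bx^\top Q\tilde\bx$. This $p$ is non-negative on $[-L,L]$. It is not zero, because the vectors $\tilde\bx$ span $\R^{d+1}$. This contradicts the choice of $L$.

So some $\br$ gives $\varphi=0$, $\nabla\varphi=0$ and $A_1\succ0$. If necessary, add a sample with $\sigma(z)\ne0$ and residual zero. This is a certificate, and Lemma \ref{lem:stable} applies. \qed

\section{Proof of Theorem \ref{thm:arctan}}

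Consider a local minimum with residual $\br\ne0$, and put $\phi(u)=\langle\br,\bt(u)\rangle\not\equiv0$. No output weight $v_j$ is zero. Otherwise every small change of $u_j$ would give another local minimum, forcing $\phi=0$ near $u_j$. Hence $\phi(u_j)=0$ and $\nabla\phi(u_j)=0$ for all $j$.

Equation \eqref{eq:pde} holds with $Q=e_0e_0^\top+uu^\top$, $\beta=2u$ and $\gamma=0$. For $u=(b,w)$ with $w\ne0$, this $Q$ is positive definite. By Lemma \ref{lem:max}, some neuron therefore has $w=0$. At that neuron, $\nabla\phi=0$ says that $\br$ is orthogonal to $\mathbf 1$ and to $X^\top=(x_n)_n$.

Up to sign, a neuron with $w\ne0$ has output $\bt_\zeta=(\arctan((x_n-\operatorname{Re}\zeta)/\operatorname{Im}\zeta))_n$ for some $\zeta$ in the upper half-plane. There, $\nabla\phi=0$ implies $\sum_nr_n/(x_n-\zeta)=0$. This rational function of $\zeta$ is not zero. Its numerator is real and has degree at most $N-3$, because $\br\perp\mathbf 1,X^\top$. So $\br$ allows only finitely many $\zeta$, and the distinct values $\zeta_1,\dots,\zeta_k$ in the network satisfy $2k\le N-3$.

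The vectors $\mathbf 1,X^\top,\bt_{\zeta_1},\dots,\bt_{\zeta_k}$ are linearly independent. Indeed, suppose that a combination of the underlying functions vanishes at all $N$ inputs. Its derivative has $N-1$ zeros and is rational with numerator of degree at most $2k$. So the derivative is zero, and all coefficients vanish because the poles are distinct.

Fix $k$ with $2k\le N-3$. Consider all $(\zeta_1,\dots,\zeta_k,\br)$ with distinct $\zeta_j$ and $0\ne\br\perp\mathbf 1,X^\top$, such that $\langle\br,\bt_\zeta\rangle$ and its gradient vanish at each $\zeta_j$. They form a real analytic set, which is a countable union of connected manifolds. Along each manifold, differentiating $\langle\br,\bt_{\zeta_j}\rangle=0$ shows that $d\br$ is orthogonal to the $k+2$ independent vectors above. So the projection to $\br$ has rank at most $N-k-2$. Its fibers are finite, so the constant rank theorem bounds the dimension of the manifold by $N-k-2$. The labels have the form $\by=c_0\mathbf 1+\sum_jc_j\bt_{\zeta_j}-\br$. They thus lie in countably many smooth images of manifolds of dimension at most $N-1$, which form a null set. \qed

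\section{Proof of Lemma \ref{lem:free}}\label{app:free}

\textbf{Part (a).} By analyticity, Assumption \ref{ass:act} holds on every subinterval of $I$. Shrink $I$ so that $\sigma'$ and $\sigma''$ have no zero on it, and fix $[a-c,a+c]\subset I$ with $c>0$. For $h=1$ take $J=I$. The condition on \eqref{eq:free} is then a case of Assumption \ref{ass:act}.

Suppose that $h-1$ layers have been built. Fix $s_0\in J$, note that $t_{h-1}'$ has no zero on $J$, and define $b_h,w_h$ by
\[
z_h(s)=a+\frac{t_{h-1}(s)-t_{h-1}(s_0)}{\eps\,t_{h-1}'(s_0)},\qquad\eps>0 .
\]
Then $z_h'>0$, and $z_h(s_0+\eps x)\to a+x$ uniformly for $|x|\le c$ as $\eps\to0$. Apply Lemma \ref{lem:zoom} to $\cF_{h-1}^2+\cV_{h-1}$. Evaluated at $s_0+\eps x$, the functions
\[
\eps^{-k_i}f_i\,\sigma''(z_h),\qquad\eps^{-k_i}f_i\,\sigma'(z_h),\qquad\sigma(z_h),\qquad1
\]
converge uniformly to $x^{k_i}\sigma''(a+x)$, $x^{k_i}\sigma'(a+x)$, $\sigma(a+x)$ and $1$. The limits are linearly independent by Assumption \ref{ass:act}, and linear independence of a finite family is an open condition. So for small $\eps$, \eqref{eq:free} has only the trivial solution. Replace $J$ by $(s_0-\eps c,s_0+\eps c)$, on which $z_h\in I$, and continue.

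\textbf{Part (b).} We use Ax's theorem \cite{ax}: if analytic functions $z_1,\dots,z_h$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(z_1,\dots,z_h,e^{z_1},\dots,e^{z_h})$ has transcendence degree at least $h+1$ over $\mathbb C$.

Let $\mathbb K_h=\mathbb C(s,e^{z_1},\dots,e^{z_h})$. We show by induction that its $h+1$ generators are algebraically independent. Suppose this holds for $\mathbb K_{h-1}$. For $2\le k\le h$, the function $z_k$ is a non-constant rational function of $e^{z_{k-1}}$, so $z_k\in\mathbb K_{k-1}\setminus\mathbb K_{k-2}$. Hence $z_1=s,z_2,\dots,z_h$ are linearly independent modulo constants, and Ax's theorem gives the claim for $\mathbb K_h$.

It follows that $t_h$ is transcendental over $\mathbb K_{h-1}$. This field contains $\cF_{h-1}^2$ and $\cV_{h-1}$. For sigmoid and tanh, the functions $\sigma''(z_h),\sigma'(z_h),\sigma(z_h),1$ are polynomials in $t_h$ of degrees $3,2,1,0$. So all coefficients in \eqref{eq:free} vanish. \qed

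\begin{thebibliography}{99}\small

\bibitem{ax} J. Ax. On Schanuel's conjectures. \emph{Annals of Mathematics} 93:252--268, 1971.

\bibitem{ck} C. Christof and J. Kowalczyk. On the omnipresence of spurious local minima in certain neural network training problems. \emph{Constructive Approximation} 60:197--224, 2024.

\bibitem{cptx} S. de la Cerda, A. Potechin, M. Tulsiani and J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415, 2026.

\bibitem{dls} T. Ding, D. Li and R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413. Journal version: Suboptimal local minima exist for wide neural networks with smooth activations, \emph{Mathematics of Operations Research}, 2022. Numbering refers to the arXiv version.

\bibitem{dls26} T. Ding, D. Li and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.

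\bibitem{fa} K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. \emph{Neural Networks} 13:317--327, 2000.

\bibitem{gt} M. Gori and A. Tesi. On the problem of local minima in backpropagation. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence} 14:76--86, 1992.

\bibitem{he} F. He, B. Wang and D. Tao. Piecewise linear activations substantially shape the loss surfaces of neural networks. \emph{ICLR}, 2020.

\bibitem{lds} D. Li, T. Ding and R. Sun. On the benefit of width for neural networks: disappearance of bad basins. arXiv:1812.11039.

\bibitem{liang} S. Liang, R. Sun, J. D. Lee and R. Srikant. Adding one neuron can eliminate all bad local minima. \emph{NeurIPS}, 2018.

\bibitem{mw} T. Misiakiewicz and G. G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184, 2026.

\bibitem{nh} Q. Nguyen and M. Hein. The loss surface of deep and wide neural networks. \emph{ICML}, 2017.

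\bibitem{prsz} R. Panigrahy, A. Rahimi, S. Sachdeva and Q. Zhang. Convergence results for neural networks via electrodynamics. \emph{ITCS}, 2018.

\bibitem{ps} H. Petzka and C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. \emph{Journal of Machine Learning Research} 22, 2021.

\bibitem{pinkus} A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} 8:143--195, 1999.

\bibitem{survey} R. Sun, D. Li, S. Liang, T. Ding and R. Srikant. The global landscape of neural networks: an overview. arXiv:2007.01429.

\bibitem{vbb} L. Venturi, A. S. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{Journal of Machine Learning Research} 20, 2019.

\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{yu} X.-H. Yu and G.-A. Chen. On the local minima free condition of backpropagation learning. \emph{IEEE Transactions on Neural Networks} 6:1300--1303, 1995.

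\bibitem{yun} C. Yun, S. Sra and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. \emph{ICLR}, 2019.

\end{thebibliography}
\end{document}
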